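# A SHARP CONDITION FOR THE CONVERGENCE OF NEWTON'S METHOD FOR MOST ROTATIONS OF A LARGE HOLOMORPHIC SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write an equation in $\mathbb C^N$ as $x=G(x)$, with starting point $0$ and $G'(0)=0$. All the equations $x=UG(x)$, with $U$ unitary, have the same Kantorovich data. Let $G$ be any holomorphic map whose Lipschitz data are bounded independently of $N$, and let $N$ be large. We show that, away from the borderline case and for all but a vanishing fraction of $U$, Newton's method converges within a given ball if and only if the quadratic mean of $\|G\|$ on some concentric sphere in that ball is less than the radius of the sphere. A scalar sequence then gives the errors themselves, up to $o(1)$. Under a concentration hypothesis, supplemented for necessity by a spectral one, the result extends to real analytic systems and to Lipschitz constants as large as any power of $N$.

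2020 *Mathematics Subject Classification*: 65H10, 47J25, 49M15, 60B20.

*Key words and phrases*: Newton's method, Newton–Kantorovich hypothesis, center-Lipschitz condition, majorizing sequence, Haar measure, sharp threshold.

**1. Introduction.** Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and give $\mathbb K^N$ the Euclidean norm. We ask when a solution $x^*$ of a system of $N$ equations

$$F(x)=0 \tag{1}$$

is reached by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0),\qquad x_0=0. \tag{2}$$

The semilocal theory answers in terms of $\eta=\|F'(0)^{-1}F(0)\|$ and the Lipschitz and center-Lipschitz constants in

$$\|F'(0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|,\qquad \|F'(0)^{-1}(F'(x)-F'(0))\|\le\ell_0\|x\|. \tag{3}$$

By the Newton–Kantorovich theorem [11], if $2\ell\eta<1$ and (3) holds on the ball of radius $2\eta$, then the iterates stay in that ball and converge quadratically to a simple solution. Argyros [1], [2] weakened the hypothesis by means of the sequence

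$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^2}{2(1-\ell_0t_{n+1})}. \tag{4}$$

The principle of [2] is that (2) converges as soon as all the denominators in (4) are positive. Further improvements were given in [3], and criteria involving $\ell_0\eta$ alone in [5], [8].

These conditions are only sufficient. None of them can go beyond $2\ell_0\eta\le1$, as the equation $x=\eta+\ell_0x^2/2$ shows, and when they fail they say nothing. We look for a condition which is also necessary. Put

$$G(x)=x-F'(0)^{-1}F(x),\qquad F_U(x)=x-UG(x), \tag{5}$$

where $U$ is orthogonal if $\mathbb K=\mathbb R$ and unitary if $\mathbb K=\mathbb C$. The operator $F_I$ has the same Newton iterates as $F$. The numbers $\eta,\ell_0,\ell$ and the norms of all higher derivatives of $F_U$ do not depend on $U$. Thus a theorem of Kantorovich type is really a statement about the whole family (5). We determine the weakest condition for this family when a set of $U$ of small Haar measure may be discarded.

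For holomorphic $G$ let

$$M(q)=\int_{\|\theta\|=1}\|G(\sqrt q\,\theta)\|^2\,d\theta, \tag{6}$$

with the uniform probability measure on the unit sphere of $\mathbb C^N$. The condition for convergence within the ball of radius $R$ is

$$M(q)<q\quad\text{for some }q\in(0,R^2]. \tag{7}$$

The place of (4) is taken by

$$q_0=0,\qquad q_{n+1}=q_n+\frac{M(q_n)-q_n}{1-M'(q_n)}. \tag{8}$$

With $q^*=\lim q_n$, the usual error bounds become asymptotic equalities:

$$\|x_n-x_m\|^2=q_n-q_m+o(1)\quad(m\le n),\qquad \|x^*-x_n\|^2=q^*-q_n+o(1). \tag{9}$$

Theorem 2 proves this, as $N\to\infty$, for every holomorphic $F$ with bounded $\eta$ and $\ell$. The map $G$ is deterministic, and nothing is assumed about its structure. Theorem 1 allows real analytic systems and any polynomial growth of $\ell$. It needs a concentration condition (B), and its strongest divergence statement needs a spectral condition (C). It covers sparse systems for which the criteria above are too small by a factor of order $\sqrt N$ (Example 1). We do not treat a prescribed $U$, such as $U=I$, or the borderline case $\min_{q\le R^2}(M(q)-q)=0$.

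Several ingredients have precedents. Unitary orbits of given polynomial systems were used by Lairez [12] in the analysis of continuation methods. Deterministic recursions for algorithms with random data are known as state evolution. The work [4] obtains them for Gaussian matrices and for steps which are explicit or solve strongly convex–concave problems, which Newton steps in general do not. Our main tool, Lemma 4, is a first-moment bound of Kac–Rice type. Such bounds were used in [7] to count equilibria of Gaussian vector fields, and in [10] to control approximate critical points. Lemma 3 uses a character expansion as in [6]. The normalized Hilbert–Schmidt norm and condition (C) correspond to the outer and inner radii of the spectral annulus of Haagerup and Larsen [9].

**2. Semilocal convergence analysis for the equations (5).** Throughout, $N$ runs through an infinite set of integers and is sufficiently large, and $G$ depends on $N$. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line. The matrices $U,V$ are Haar distributed, and $\beta=\dim_{\mathbb R}\mathbb K$. Inner products are linear in the first argument. We write

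$$\tau(A)=N^{-1}\operatorname{tr}A,\qquad \|A\|_2^2=\tau(A^*A).$$

A sequence is *negligible* if it is $O(\exp(-\log^pN))$ for every $p$. It remains so after multiplication by $\exp(C\log^4N)$.

Fix $0<R<r$ and put

$$\mathbb B=\{z\in\mathbb C^N:\|z\|\le r\},\quad D=\{x\in\mathbb K^N:\|x\|\le R\},\quad \Omega=\{x\in D:\|G'(x)\|_2\le1\}.$$

By (3), $\Omega$ contains every $x\in D$ with $\ell_0\|x\|\le1$. We use the following conditions.

(A) $G$ is holomorphic near $\mathbb B$, is real on real vectors if $\mathbb K=\mathbb R$, and satisfies $G'(0)=0$ and $\|G''\|\le N^b$ on $\mathbb B$ for a fixed $b\ge1$.

(B) There are numbers $\varepsilon_N\to0$ and a fixed power series $M$, with nonnegative coefficients and radius of convergence greater than $r^2$, such that

$$\sup_{z\in\mathbb B}\mathbb P\big(\big|\,\|G(Vz)\|^2-M(\|z\|^2)\big|>\varepsilon_N\big)\quad\text{is negligible.}$$

(C) There is a fixed $\lambda>0$ such that

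$$\sup_{x\in\mathbb B\cap\mathbb K^N}\mathbb P\big(\tau((G'(Vx)^*G'(Vx)+\lambda I)^{-1})<2\big)\quad\text{is negligible.}$$

Conditions (A) and (B) are in force up to the end of the proof of Theorem 1, and until then $M$ is the series in (B). We begin with the scalar sequence.

**LEMMA 1.** (a) *If* (7) *holds, then $M$ has a least nonnegative fixed point $q^*<R^2$, with $M'(q^*)<1$, and $q_n\uparrow q^*$. No other fixed point in $[0,R^2]$ satisfies $M'\le1$.*

(b) *If $M(q)>q$ on $[0,R^2]$, then there is a first index $\nu$ with $q_\nu>R^2$ or $M'(q_\nu)\ge1$, and $q_0<\dots<q_\nu$.*

*Proof.* Iteration (8) is Newton's method for the convex function $M(q)-q$, which is nonnegative at $0$. In (a) this function takes a negative value. So its derivative is negative at its first zero and positive at any later one, and the iterates increase to the first zero. In (b), as long as $q_n\le R^2$ and $M'(q_n)<1$, we have $q_{n+1}-q_n\ge\min_{[0,R^2]}(M(q)-q)>0$. ∎

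Next we describe $G$ on most subspaces of dimension $d=\lfloor\log N\rfloor$. Fix $R<R'<R''<r$. A vector is *close* to a subspace if its distance from it is at most $N^{-b-2}$.

**LEMMA 2.** *There are a constant $\Lambda$ and numbers $\omega=\omega_N$, with $e^{-\omega}$ negligible, such that a uniformly random $d$-dimensional subspace $E\subset\mathbb K^N$ has the following properties with probability at least $1-e^{-\omega}$. Let $x,x',v,v'\in\mathbb K^N$ be close to $E$, with $\|x\|,\|x'\|\le R'$, and put $\zeta=\langle x,x'\rangle$. Then, uniformly for bounded $v,v'$,*

$$\begin{aligned}\langle G(x)+G'(x)v,\;G(x')+G'(x')v'\rangle={}&M(\zeta)+M'(\zeta)(\langle x+v,x'+v'\rangle-\zeta)\\&+M''(\zeta)\langle v,x'\rangle\langle x,v'\rangle+o(1),\end{aligned} \tag{10}$$

$$\|G''(x)(v,v)\|\le\Lambda\quad\text{if }\|v\|\le1, \tag{11}$$

$$\|G'(x)\|_2^2=M'(\|x\|^2)+o(1),\qquad \|G'(x)\|^2\le N/\omega. \tag{12}$$

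*If* (C) *holds, then also*

$$\tau((G'(x)^*G'(x)+\lambda I)^{-1})\ge1. \tag{13}$$

We call such subspaces *regular*. The terms $o(1)$ are uniform over them.

*Proof.* On the ball of radius $R''$ the maps $G,G',G''$ are $O(N^b)$-Lipschitz, by (A) and Cauchy's estimates. It therefore suffices to treat vectors lying in $E$, with $R''$ in place of $R'$ and with $3/2$ in place of $1$ in (13).

Write $E=V\mathbb K^d$. An $N^{-2b-2}$-net of the ball of radius $r$ in $\mathbb C^d$ can be chosen with $\exp(O(\log^2N))$ points. Hence, outside a negligible event, $\|G(z)\|^2=M(\|z\|^2)+o(1)$ uniformly on $\mathbb B\cap V\mathbb C^d$. For any such $V$ and any linear isometry $T:\mathbb C^4\to V\mathbb C^d$, consider

$$k_N(z,w)=\langle G(Tz),G(T\bar w)\rangle-M\Big(\sum z_iw_i\Big).$$

These functions are holomorphic and uniformly bounded for $\|z\|,\|w\|<r$, and they tend to zero on the set $w=\bar z$. A holomorphic function vanishing on that set vanishes identically. By Montel's theorem, $k_N\to0$ locally uniformly with all derivatives, however $V$ and $T$ are chosen. Differentiating at most once in each variable gives (10). Cauchy's estimate in $V\mathbb C^d$ gives (11).

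Now fix $x\in\mathbb K^N$ with $\|x\|\le R''$. Put $A=G'(Vx)$, and let $v$ be an independent uniform unit vector. The pair $(Vx,v)$ has a rotation invariant law, so it can be placed in a uniformly random $d$-dimensional subspace. Also $|\langle Vx,v\rangle|\le N^{-1/4}$ outside a negligible event. By (10),

$$\|Av\|^2=M'(\|x\|^2)+o(1)$$

outside an event of probability at most $e^{-2\omega}$, where $e^{-\omega}$ is negligible and $\omega\le\sqrt N$. By Markov's inequality, for all $V$ outside a set of measure $e^{-\omega}$, this holds for all $v$ outside a set of measure $e^{-\omega}$. Averaging over $v$ gives the first part of (12) at $Vx$.

For a suitable unit vector $e$ we have $\|Av\|\ge\|A\|\,|\langle v,e\rangle|$ for all $v$. Moreover $\mathbb P(|\langle v,e\rangle|^2\ge s/N)\ge e^{-Cs}$ for $1\le s\le\sqrt N$. Taking $s=\omega/(2C)$ gives $\|A\|^2=O(N/\omega)$. Finally, apply these two estimates and (C) at the points of a net of the ball in $\mathbb K^d$, and decrease $\omega$. ∎

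The Newton iterates depend on $U$ through inverse matrices, so they do not span a uniformly random subspace. The next two lemmas control the difference. Put

$$\Delta(A)=\max_{0\le t\le1}\det\big((1-t+1/N)I+tA^*A\big)^{\beta/2}. \tag{14}$$

If the maximum is attained at $t$, the inequality between the arithmetic and geometric means gives

$$\Delta(A)\le(1-t+1/N+t\|A\|_2^2)^{\beta N/2}. \tag{15}$$

In particular, $\Delta(A)=O(1)$ when $\|A\|_2\le1+1/N$.

**LEMMA 3.** *Fix $b'\ge1$ and put $\kappa=N^{-b'-3}$. Let $\|A\|\le N^{b'}$ and $J=I-UA$, and let $E$ be a subspace of dimension $n$, where $1\le n\le d$. Then*

$$\mathbb E\big[\det(J^*J+\kappa^2I)^{\beta n/2}\,\big|\,U|_E\big]^{1/n}\le N^{Cn}\Delta(A).$$

*Proof.* We first show that, in any dimension $N$, for Haar distributed $W$, any matrix $B$ and any integer $m\ge1$,

$$\mathbb E|\det(I+WB)|^{2m}\le(N+1)^{Cm^2}\max_{0\le t\le1}\det((1-t)I+tB^*B)^m. \tag{16}$$

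Let $u$ be the list of eigenvalues of $B^*B$, let $e_k$ be the elementary symmetric functions, and put $h=\max_k e_k(u)/\binom Nk$. The determinant on the right of (16) equals $\sum_k e_k(u)t^k(1-t)^{N-k}$. Taking $t=k/N$ shows that its maximum is at least $h/(N+1)$.

We use standard facts from [13, I.4, VI.6, VI.10, VII.3, VII.5]. Let $\chi_\mu$ be the Schur functions and $P_\mu$ the monic Jack polynomials with parameter $\alpha=2/\beta$. Then

$$\det(I+WB)^p=\sum_{\mu_1\le p}\chi_{\mu'}(1^p)\chi_\mu(WB).$$

There are at most $(N+1)^p$ terms, and each coefficient is at most $(N+1)^{p^2}$. On the unitary group the functions $\chi_\mu(WB)$ are orthogonal, with mean square $P_\mu(u)/P_\mu(1^N)$. On the orthogonal group $\mathbb E\chi_\mu(WB)=0$ unless all parts of $\mu$ are even, and $\mathbb E\chi_{2\mu}(WB)=P_\mu(u)/P_\mu(1^N)$. Taking $p=m$ and $p=2m$ respectively, we need only bound this ratio for $\mu_1\le m$.

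The Pieri coefficients and the coefficients of the $P_\mu$ are nonnegative, so $P_\mu(u)\le\prod_{j\le m}e_{\mu'_j}(u)$. Furthermore,

$$P_\mu(1^N)=\prod_{(i,j)\in\mu}\frac{N-i+1+\alpha(j-1)}{\mu'_j-i+1+\alpha(\mu_i-j)}.$$

A column of length $k$ contributes at least $\binom Nk/\binom{k+2m}{2m}\ge\binom Nk(N+1)^{-2m}$. The ratio is thus at most $(N+1)^{2m^2}h^m$, which proves (16).

Given $U|_E$, write $U=U_0W$ with $W$ Haar distributed in the group fixing $E$ pointwise. Then $J$ has the same singular values as $W^*-AU_0$. The compression of this matrix to $E^\perp$ is $J_1=W_1-B$, where $W_1$ is Haar distributed in dimension $N-n$. The singular values, in decreasing order, satisfy $\sigma_i(B)\le\sigma_i(A)$ and $\sigma_{i+2n}(J)\le\sigma_i(J_1)$. Hence

$$\det(J^*J+\kappa^2I)\le N^{Cn}\det(J_1^*J_1+\kappa^2I).$$

If $S$ is a matrix of independent random signs, expansion in minors gives

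$$\mathbb E_S|\det(J_1+\kappa S)|^2=\sum_j j!\,\kappa^{2j}e_{N-n-j}(J_1^*J_1)\ge\det(J_1^*J_1+\kappa^2I).$$

Now use Jensen's inequality, and apply (16) in dimension $N-n$ to $B-\kappa S$, with $m=n$. We have $\sigma_i(B-\kappa S)^2\le\sigma_i(A)^2+1/N$, and each of the $n$ remaining factors of the determinant in (14) is at least $1/N$. So the conditional $L^n$-norm of $\det(J^*J+\kappa^2I)$ is at most $N^{Cn}\Delta(A)^{2/\beta}$. Since $\beta/2\le1$, the lemma follows. ∎

We give tuples $z=(z_1,\dots,z_n)$ of vectors the norm $\max\|z_k\|$, and write $Vz=(Vz_1,\dots,Vz_n)$.

**LEMMA 4.** *Fix $a,b'\ge1$. Let $n\le d$, let $Z\subset(\mathbb K^N)^n$, and let $Z^+$ be the open $N^{-a}$-neighborhood of $Z$. For $k\le n$, let $\Psi_k(z)\in\mathbb K^N$ depend only on $z_1,\dots,z_k$ and have a $\mathbb K$-linear derivative $A_k(z)$ with respect to $z_k$. Assume that $z_k,\Psi_k,A_k$ are bounded by $N^{b'}$ and $N^{b'}$-Lipschitz on $Z^+$. Then there is $C=C(a,b')$ such that the set of $U$ for which*

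$$\|z_k-U\Psi_k(z)\|\le N^{-Cn}\quad(1\le k\le n)\quad\text{for some }z\in Z \tag{17}$$

*has outer measure at most*

$$N^{Cn^3}\sup_z\ \mathbb E\Big[\mathbf 1_{Z^+}(Vz)\prod_{k=1}^n\Delta(A_k(Vz))\Big]. \tag{18}$$

*Proof.* Let $p$ be large in terms of $a,b'$, and let $\kappa$ be as in Lemma 3. Put

$$\delta_k=N^{-p(n+1-k)},\qquad \rho_k=2\sqrt N\delta_k/\kappa,\qquad \varphi_k(u)=(\pi\delta_k^2)^{-\beta N/2}e^{-\|u\|^2/\delta_k^2}.$$

With $f_k(z)=z_k-U\Psi_k(z)$, $J_k=I-UA_k$ and $H_k=J_k^*J_k+\kappa^2I$, define

$$\Theta(U)=\int_{Z^+}\prod_{k=1}^n\varphi_k(f_k(z))\det H_k(z)^{\beta/2}\,dz.$$

Suppose that $z\in Z$ and $\|f_k(z)\|\le\delta_0$ for all $k$. If $\|h_k\|\le\rho_k$ for all $k$, then $z+h\in Z^+$ and

$$\|f_k(z+h)-J_k(z)h_k\|\le\delta_0+N^{b'}(\rho_{k-1}+\rho_k^2)\le N^{-p/2}\delta_k,\qquad \|J_k(z)h_k\|\le N^{p/4}\delta_k.$$

Hence $\|f_k(z+h)\|^2\le\langle H_k(z)h_k,h_k\rangle+\delta_k^2$. Also $\|H_k(z+h)-H_k(z)\|\le\kappa^2/(2N)$, so $\det H_k(z+h)\ge\frac12\det H_k(z)$. The Gaussian probability density

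$$(\pi\delta_k^2)^{-\beta N/2}\det H_k(z)^{\beta/2}\exp\big(-\langle H_k(z)h_k,h_k\rangle/\delta_k^2\big)$$

has second moment at most $\rho_k^2/4$. It therefore gives mass at least $3/4$ to the ball $\|h_k\|\le\rho_k$. Thus $\Theta(U)\ge(3/(8e))^n\ge8^{-n}$. By Markov's inequality it remains to bound $\mathbb E\Theta$ by (18).

For fixed $z$, condition on the restriction of $U$ to an $n$-dimensional subspace containing all $\Psi_k(z)$. Hölder's inequality and Lemma 3 give

$$\mathbb E\Theta\le N^{Cn^2}\int_{Z^+}\psi(z,\Psi(z))\prod_k\Delta(A_k(z))\,dz,\qquad \psi(z,y)=\mathbb E\prod_k\varphi_k(z_k-Uy_k).$$

The function $\psi$ is unchanged when either $z$ or $y$ is rotated, and $\int\psi(z,y)\,dz=1$. Every $y$ can be rotated into $(\mathbb K^n)^n$. For $\|z\|,\|y\|\le N^{b'}$, moving $y$ by at most $\delta_1^2N^{-b'-1}$ changes $\psi$ by a factor of at most $2$. Take a net of this mesh, with $N^{O(n^3)}$ points, in the ball of radius $N^{b'}$ of $(\mathbb K^n)^n$. Let $\psi^*(z)$ be twice the sum of $\psi(z,y)$ over the net.

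Then $\psi(z,\Psi(z))\le\psi^*(z)$ on $Z^+$. The measure $\psi^*(z)\,dz$ is rotation invariant and has mass $N^{O(n^3)}$. Averaging the rest of the integrand over rotations gives (18). ∎

From now on $x_n$ denotes the Newton iterates for $F_U$. Put $y_{-1}=0$ and

$$y_j=G(x_j)+G'(x_j)(x_{j+1}-x_j),\qquad f=G'(x_n)w+\xi\,(G(x_n)-y_{n-1}). \tag{19}$$

Then (2) reads $x_{j+1}=Uy_j$, and the equation $w=Uf$ is equivalent to

$$F_U'(x_n)w=-\xi F_U(x_n). \tag{20}$$

If $F_U'(x_n)$ is invertible and $\xi>0$, then (20) means that $x_{n+1}=x_n+w/\xi$. If $F_U'(x_n)$ is singular, then (20) has a nonzero solution with $\xi=0$.

**LEMMA 5.** *Fix $a\ge b+4$ and $p>0$. There is $\delta=N^{-C}$, independent of $p$, such that for all $U$ outside a negligible set each of the following tuples lies within $N^{-a}$ of a regular subspace:*

(i) *$(x_1,\dots,x_n,w)$, where $0\le n<d$, the iterates $x_1,\dots,x_n$ lie in $\Omega$, $\|w\|\le1$, and* (20) *holds for some $\xi\in[0,N^p]$;*

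(ii) *$(x,x',w)$, where $x,x'\in\Omega$, $\|w\|\le1$, and $F_U(x)$, $F_U(x')$, $F_U'(x)w$ have norm at most $\delta$.*

*Proof.* Let $Z$ consist of all tuples of the stated length whose last entry lies in the unit ball, whose other entries lie in $\Omega$, and which are not within $N^{-a}$ of any regular subspace. No tuple of $Z^+$ lies in a regular subspace. So $\mathbb P(Vz\in Z^+)\le e^{-\omega}$ for every $z$.

Apply Lemma 4 with $\Psi=(y_0,\dots,y_{n-1},f)$ in case (i), and with $\Psi=(G(x),G(x'),G'(x)w)$ in case (ii). Each $A_k$ is the value of $G'$ at a point within $N^{-a}$ of $\Omega$, so $\Delta(A_k)=O(1)$ by (15). Hence (18) is negligible, uniformly in $n$ and $\xi$. The tolerance in (17) lets us restrict $\xi$ to a net of $\exp(O(\log^2N))$ points. A union bound over this net and over $n$ completes the proof. ∎

The following computation explains the form of (8).

**LEMMA 6.** *Fix $n$ such that $q_0,\dots,q_n\le R^2$ and $M'(q_j)<1$ for $j<n$. Let $x_0=0,x_1,\dots,x_n$ be any vectors with*

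$$\langle x_i,x_j\rangle=q_{\min(i,j)}+o(1)\qquad(i,j\le n). \tag{21}$$

*Let $w$ and $\xi\ge0$ be bounded, let $x_1,\dots,x_n,w$ be close to one regular subspace, and define $y_j,f$ by* (19). *Assume that the Gram matrices of $(x_1,\dots,x_n,w)$ and $(y_0,\dots,y_{n-1},f)$ differ by $o(1)$. Then*

$$\langle w,x_j\rangle=o(1)\quad(j\le n),\qquad (1-M'(q_n))\|w\|^2=\xi^2(M(q_n)-q_n)+o(1), \tag{22}$$

$$\|G(x_n)-y_{n-1}\|^2=M(q_n)-q_n+o(1). \tag{23}$$

*Proof.* We omit terms $o(1)$. For $j<n$, formulas (10), (21) and (8) give

$$\langle G(x_n),y_j\rangle=\langle y_{n-1},y_j\rangle=M(q_j)+M'(q_j)(q_{j+1}-q_j)=q_{j+1}.$$

So $G(x_n)-y_{n-1}$ is orthogonal to every such $y_j$, and (23) holds. Put $c_j=\langle w,x_j\rangle$. By (10) again,

$$c_{j+1}=\langle f,y_j\rangle=\langle G'(x_n)w,y_j\rangle=M'(q_j)c_{j+1}+M''(q_j)(q_{j+1}-q_j)c_j.$$

Since $c_0=0$ and $M'(q_j)<1$, all $c_j$ vanish. It follows from (10) that $G'(x_n)w$ is orthogonal to $G(x_n)$ and to $y_{n-1}$, and has squared norm $M'(q_n)\|w\|^2$. The equality $\|w\|^2=\|f\|^2$ now gives (22). ∎

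We can now prove the general semilocal theorem.

**THEOREM 1.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and assume* (A) *and* (B). *For all $U$ outside a negligible set the following assertions hold.*

(a) *If* (7) *holds, then Newton's method for $F_U$ is well defined, remains in $\Omega$, and converges quadratically to a simple solution $x^*$. Formulas* (9) *hold uniformly in $m,n$ and $U$. The solution $x^*$ is unique in $\Omega$.*

(b) *If $M(q)>q$ on $[0,R^2]$, then $F_U$ has no zero in $\Omega$. With $\nu$ as in Lemma 1, one of $x_1,\dots,x_{\nu+1}$ is undefined or lies outside $\Omega$.*

(c) *If $M(q)>q$ on $[0,R^2]$ and* (C) *holds, then one of $x_1,\dots,x_{\nu+1}$ is undefined or lies outside $D$.*

*Proof.* We discard the sets excluded by Lemma 5 for finitely many choices of $a$ and $p$. Unless stated otherwise, $a=b+4$ and $\delta$ is the corresponding tolerance.

*Step 1: a fixed number of iterations.* Fix $n$ as in Lemma 6. Suppose that $x_0,\dots,x_n\in\Omega$ satisfy (21), which is true for $n=0$. Choose a solution of (20) with $\xi\ge0$ and $\max(\|w\|,\xi)=1$, taking $\xi=0$ if $F_U'(x_n)$ is singular. Since $U$ preserves Gram matrices, Lemmas 5 and 6 give (22), and also

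$$\|F_U(x_n)\|^2=M(q_n)-q_n+o(1). \tag{24}$$

If $M'(q_n)<1$, then (22) forces $\xi\ge c$. So $F_U'(x_n)$ is invertible and $x_{n+1}=x_n+w/\xi$. By (22) and (8), relation (21) extends to $n+1$. Moreover, $x_1,\dots,x_{n+1}$ lie within $O(N^{-a})$ of a regular subspace. If $x_{n+1}\in D$ and $M'(q_{n+1})<1$, then $x_{n+1}\in\Omega$ by (12). Under (7), therefore, (21) and (24) hold for every fixed $n$.

*Step 2: an estimate near $q^*$.* Assume (7). Choose $\varepsilon>0$ with $q^*+\varepsilon<R^2$ and $M'(q^*+\varepsilon)<1$. We claim that, if $\varepsilon$ is small enough, then for any $x$ and any unit vector $w$ close to the same regular subspace,

$$\big|\|x\|^2-q^*\big|\le\varepsilon,\quad\|F_U(x)\|\le\varepsilon\quad\Longrightarrow\quad\|F_U'(x)w\|\ge\varepsilon. \tag{25}$$

Otherwise $x=UG(x)+O(\varepsilon)$ and $w=UG'(x)w+O(\varepsilon)$. By (10),

$$\langle w,x\rangle=M'(\|x\|^2)\langle w,x\rangle+O(\varepsilon)+o(1),$$

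so $\langle w,x\rangle=O(\varepsilon)+o(1)$. Using (10) once more, we get

$$1=\|G'(x)w\|^2+O(\varepsilon)=M'(q^*)+O(\varepsilon)+o(1).$$

This is impossible for small $\varepsilon$.

*Step 3: convergence.* Put $\pi_n=\|F_U(x_n)\|$ and $\pi_*=\delta^2N^{-b-1}$. Let $\gamma>0$ be fixed and small in terms of $\varepsilon$ and $\Lambda$. By Step 1 there is a fixed $n_0$ with $\pi_{n_0}\le\gamma$ and $|\|x_{n_0}\|^2-q^*|\le\gamma$.

Suppose that $n_0\le n<d$, that $x_0,\dots,x_n\in\Omega$, that $x_n$ satisfies the premises of (25), and that $\pi_n>\pi_*$. Solve (20) with $\|w\|=1$, again taking $\xi=0$ in the singular case. Then $\xi\le\|F_U'(x_n)\|/\pi_*\le N^p$ for a fixed $p$. Lemma 5(i) and (25) give $\xi\pi_n\ge\varepsilon$. So $x_{n+1}$ is defined, and by Taylor's formula and (11),

$$\|x_{n+1}-x_n\|\le\pi_n/\varepsilon,\qquad \pi_{n+1}\le\Lambda\pi_n^2/\varepsilon^2. \tag{26}$$

For small $\gamma$, induction shows that $\pi_n$ is at least halved at each step and that the iterates stay within $2\gamma/\varepsilon$ of $x_{n_0}$. Thus the segments used in (26) lie in $D$, the premises of (25) persist, and $x_{n+1}\in\Omega$ by (12). By (26), we reach $\pi_n\le\pi_*$ with $n=O(\log\log N)<d$.

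At this iterate, Lemma 5(ii) and (25) exclude a unit vector $w$ with $\|F_U'(x_n)w\|\le\delta$. Hence $\|F_U'(x_n)^{-1}\|\le1/\delta$. The Newton–Kantorovich theorem now applies at $x_n$, because

$$2\,(N^b/\delta)(\pi_*/\delta)=2/N<1.$$

The remaining iterates stay within $2\delta N^{-b-1}$ of $x_n$, hence in $\Omega$. They converge quadratically to a solution $x^*$ with $\|F_U'(x^*)^{-1}\|\le2/\delta$. Since $\gamma$ can be taken arbitrarily small, (21) gives (9) uniformly in $m$ and $n$.

*Step 4: uniqueness.* Let $x\in\Omega$ be another solution. The bound on $F_U'(x^*)^{-1}$ gives $\|x-x^*\|\ge\delta N^{-b}$. Apply Lemma 5(ii) to $(x,x^*,0)$, with $a$ so large that $w=(x-x^*)/\|x-x^*\|$ is also close to the resulting regular subspace.

By (10) and (12), $\|x\|^2=M(\|x\|^2)+o(1)$ and $M'(\|x\|^2)\le1+o(1)$. Lemma 1 yields $\|x\|^2=q^*+o(1)$. The number $\zeta=\langle x,x^*\rangle$ satisfies $\zeta=M(\zeta)+o(1)$ and $|\zeta|\le q^*+o(1)$. Since $M$ is a contraction on the disc of radius $q^*+\varepsilon$, we get $\zeta=q^*+o(1)$, that is, $\|x-x^*\|=o(1)$. Taylor's formula and (11) then give $\|F_U'(x^*)w\|=o(1)$, contrary to (25). This proves (a).

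*Step 5: proof of* (b). By Lemma 5(ii) and (10), a solution $x\in\Omega$ would satisfy $\|x\|^2=M(\|x\|^2)+o(1)$, which is impossible.

Suppose that $x_1,\dots,x_{\nu+1}$ are defined and lie in $D$, and write $n=\nu$. By Step 1, we have (21), the points $x_j$ with $j<n$ lie in $\Omega$, and $x_1,\dots,x_n$ lie within $O(N^{-a})$ of a regular subspace. In particular $q_n\le R^2$, so

$$M'(q_n)\ge1,\qquad M(q_n)>q_n. \tag{27}$$

If also $x_n\in\Omega$, then (22) and (27) force $\xi=o(1)$ in Step 1. This contradicts $x_{n+1}\in D$, and proves (b).

*Step 6: proof of* (c). Let $Z$ be the set of all tuples $(x_1,\dots,x_{n+1})\in D^{n+1}$ which arise as in Step 5 from matrices $U$ not yet discarded. We apply Lemma 4 with $\Psi=(y_0,\dots,y_n)$. Every tuple in $Z^+$ has the following properties:

- $x_1,\dots,x_n$ are close to a regular subspace, as are their bounded linear combinations, and they satisfy (21);
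- $\Delta(G'(x_j))=O(1)$ for $j<n$;
- the Gram matrices of $(x_1,\dots,x_{n+1})$ and $(y_0,\dots,y_n)$ differ by $O(N^{-4})$.

Now let $(x_1,\dots,x_{n+1})=Vz$ for a fixed $z$, and put $A=G'(x_n)$. It suffices to show that $\mathbb E[\mathbf 1_{Z^+}\Delta(A)]$ is negligible, uniformly in $z$. Let $t$ be the least maximizer in (14).

First consider the event $t\le\sqrt\omega/N$. On its intersection with $Z^+$ we have $\Delta(A)\le e^{C\sqrt\omega}$, by (15) and (12). No tuple of $Z^+$ lies in a regular subspace, since Lemma 6 with $w=x_{n+1}-x_n$ and $\xi=1$ would contradict (27). So this event contributes at most $e^{C\sqrt\omega-\omega}$.

On the event $t>\sqrt\omega/N$, condition on $x_1,\dots,x_n$. Then

$$x_{n+1}=v+\rho\theta,\qquad v=\sum_{j=1}^n\alpha_jx_j,$$

where $\alpha_j$ and $\rho\ge0$ are fixed and $\theta$ is uniform on the unit sphere of $\{x_1,\dots,x_n\}^\perp$. We may assume that the tuple belongs to $Z^+$ for some $\theta$. Then $\rho\le R'$, and the $\alpha_j$ are bounded because the matrix $(q_{\min(i,j)})_{i,j=1}^n$ is nonsingular. Put

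$$g=G(x_n)+A(v-x_n)-\sum_{j=1}^n\alpha_jy_{j-1}.$$

We have $\|g\|\ge c$. Indeed, if $g=o(1)$ along a subsequence, then Lemma 6 applies with $w=v-x_n$ and $\xi=1$, and again contradicts (27). By the comparison of Gram matrices, membership in $Z^+$ implies

$$\|\rho A\theta+g\|\le\rho+O(N^{-2}). \tag{28}$$

In particular $\rho>0$. We estimate the probability of (28).

Put $s=1-t+1/N$. At the maximizer $t>0$, the logarithmic derivative of the determinant in (14) is nonnegative. This means that

$$(1+s/t)\,\tau\big((A^*A+(s/t)I)^{-1}\big)\le1.$$

By (13) we get $s/t>\lambda$, and hence $s\ge\lambda/(1+\lambda)$. Using (12), we see that $Q(u)=s\|u\|^2+t\|Au+g\|^2$ satisfies

$$\min Q=st\,\langle(sI+tAA^*)^{-1}g,g\rangle\ge\tfrac12\|g\|^2\min\big(t,\ s/\|A\|^2\big)\ge c\sqrt\omega/N. \tag{29}$$

Let $u$ be uniform in the ball of radius $\rho$ in $\mathbb K^N$. Write $u=u_1+u_2$, with $u_1$ in the span of $x_1,\dots,x_n$ and $u_2$ orthogonal to it. We may take $\theta=u_2/\|u_2\|$. Put $\epsilon=N^{-b-3}$. The event

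$$\|u_1\|\le\epsilon\rho,\qquad(1-2\epsilon)\rho\le\|u_2\|\le(1-\epsilon)\rho$$

is independent of $\theta$ and has probability at least $\epsilon^{\beta n+1}=N^{-C}$. Together with (28), it implies $Q(u)\le\rho^2+C/N$. Comparing the volume of this ellipsoid with that of the ball, and using (29), we obtain

$$\mathbb P\big((28)\text{ holds}\big)\le\frac{N^C}{\Delta(A)}\left(\frac{(\rho^2+C/N-\min Q)_+}{\rho^2}\right)^{\beta N/2}\le\frac{N^Ce^{-c\sqrt\omega}}{\Delta(A)}.$$

So the second event contributes at most $N^Ce^{-c\sqrt\omega}$. Both contributions are negligible, and Lemma 4 proves (c). ∎

For complex systems with bounded Lipschitz data, conditions (B) and (C) need not be assumed.

**THEOREM 2.** *Fix $0<R<R_1$ and $L,\varepsilon>0$. There is $N_0$ with the following property. Let $N\ge N_0$, and let $F$ be holomorphic on the open ball of radius $R_1$ in $\mathbb C^N$, with $F'(0)$ invertible and $\eta,\ell\le L$. Define $M$ by* (6) *and $q_n$ by* (8). *Then the following assertions hold for all unitary $U$ outside a set of measure at most $N^{-1/\varepsilon}$.*

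(a) *If $M(q)\le q-\varepsilon$ for some $q\le R^2$, then Newton's method for $F_U$ is well defined, remains in $\Omega\subset D$, and converges quadratically to the unique solution in $\Omega$. Formulas* (9) *hold for all $m\le n$ with errors at most $\varepsilon$.*

(b) *If $M(q)\ge q+\varepsilon$ on $[0,R^2]$, then there is no solution in $\Omega$, and Newton's method for $F_U$ becomes undefined or leaves $D$ within $R^2/\varepsilon+2$ steps.*

*Proof.* Suppose that there are counterexamples with $N\to\infty$, and denote their functions (6) by $M_N$. Homogeneous polynomials of different degrees are orthogonal on the sphere. So $M_N$ is a power series with nonnegative coefficients, and it is bounded by $(L+LR_1^2/2)^2$ for $|q|<R_1^2$. After passing to a subsequence, $M_N$ converges locally uniformly to a series $M$, and the same alternative (a) or (b) fails for every $N$.

Fix $r\in(R,R_1)$. Condition (A) is clear. Lévy's inequality [14] says that a $K$-Lipschitz function on the unit sphere deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2/K^2}$. This gives (B).

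To prove (C), put $A=G'(z)$. For $0<q\le r^2$, let $\Phi(q,\lambda)$ and $T(q,\lambda)$ be the means over the sphere $\|z\|^2=q$ of $\tau\log(A^*A+\lambda I)$ and $\tau((A^*A+\lambda I)^{-1})$ respectively. On a complex line $z+\zeta v$ with $\|v\|=1$, write $\dot A=\partial_\zeta A$, so that $\|\dot A\|\le L$. Differentiation gives

$$\partial_\zeta\partial_{\bar\zeta}\,\tau\log(A^*A+\lambda I)=\lambda\,\tau\big((A^*A+\lambda I)^{-1}\dot A^*(AA^*+\lambda I)^{-1}\dot A\big).$$

This quantity is nonnegative, so $\Phi$ is convex in $\log q$. By the Cauchy–Schwarz inequality it is at most $L^2\lambda\,\tau((A^*A+\lambda I)^{-2})$. Take $v\perp z$, so that $\|z+\zeta v\|^2=q+|\zeta|^2$, and average over rotations. At $\zeta=0$ we get

$$\partial_q\Phi\le-L^2\lambda\,\partial_\lambda T. \tag{30}$$

Suppose that $T(q,\lambda_0)\le3$ for some $\lambda_0<1/12$, and let $\lambda\in[\lambda_0,1/12]$. By Jensen's inequality, $\Phi(q,\lambda)\ge-\log3$. On the other hand $\|A\|\le L\|z\|$, so $\Phi(\cdot,\lambda)\le-\log6$ up to $\bar q=1/(12L^2)$. Hence $q>\bar q$, and convexity gives

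$$\partial_q\Phi(q,\lambda)\ge\frac{\log2}{q\log(q/\bar q)}\ge c,$$

where $c$ depends only on $L$ and $r$. Integrating (30) in $\lambda$ gives $3\ge cL^{-2}\log(1/(12\lambda_0))$. Thus for a sufficiently small fixed $\lambda$ we have $T(q,\lambda)>3$ for all $q\le r^2$. Lévy's inequality now yields (C).

Theorem 1 therefore applies. In case (a), the sequence (8) and its limit formed with $M_N$ converge to those formed with $M$, and by monotonicity the convergence is uniform in $n$. In case (b), the proof of Lemma 1 gives $\nu\le R^2/\varepsilon+1$. In either case Theorem 1 contradicts the choice of the counterexamples. ∎

**REMARK 1.** (a) Consider any sufficient condition for convergence within $D$ which is unchanged when $G$ is replaced by $UG$. By Theorem 2(b), it implies (7) up to the margin $\varepsilon$, in the setting of that theorem. By Theorem 2(a), condition (7) with that margin suffices for most $U$. In this sense (7) is the weakest condition of Kantorovich type. By Lemma 1 it has the form proposed in [2]: outside the borderline case, it says that (8) keeps positive denominators and stays in $[0,R^2]$.

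(b) In Theorem 2 the map $G-G(0)$ has mean zero on spheres, so

$$M(q)\le\eta^2+\ell_0^2q^2/4.$$

Taking $q=2\eta^2$, we see that part (a) applies if $R^2\ge2\eta^2$ and $\eta^2(1-\ell_0^2\eta^2)\ge\varepsilon$. For most rotations of a large holomorphic system, $2\ell\eta\le1$ can thus be replaced by $\ell_0\eta<1$, with this margin and for any fixed bound on $\ell$.

(c) If $G(x)=\sum c_\alpha x^\alpha$ is a polynomial map of $\mathbb C^N$, then (6) is

$$M(q)=\sum_\alpha\frac{\alpha!\,(N-1)!}{(N-1+|\alpha|)!}\,\|c_\alpha\|^2q^{|\alpha|}.$$

It is computed in one pass over the coefficients, with no operator norms.

(d) Over $\mathbb R$ some hypothesis such as (B) is needed. If $G(x)=g(\|x\|^2)e$ for a fixed vector $e$, then all iterates lie on the line through $Ue$, whereas (9) makes successive steps asymptotically orthogonal.

We end with an example in which the Lipschitz constants are unbounded.

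**EXAMPLE 1.** Let $\phi$ be a fixed polynomial in $k$ variables over $\mathbb K$ with no linear terms. If $\mathbb K=\mathbb R$, assume that it has degree at most one in each variable. With indices taken modulo $N$, put

$$G_i(x)=N^{-1/2}\phi(\sqrt Nx_{i+1},\dots,\sqrt Nx_{i+k}).$$

Condition (A) holds for every fixed $r$. Condition (B) holds with $M(q)=\mathbb E|\phi(\sqrt q\,\Gamma)|^2$, where $\Gamma$ is a standard Gaussian vector in $\mathbb K^k$.

To see this, note that any $k$ coordinates of $\sqrt NVz$ are asymptotically independent centered Gaussian variables of mean square modulus $\|z\|^2$, in the sense of moments and uniformly in $z\in\mathbb B$. The monomials of $\phi$ are orthogonal in the limit, so $\mathbb E\|G(Vz)\|^2=M(\|z\|^2)+o(1)$. For any fixed $\gamma>0$, all coordinates of $\sqrt NVz$ have modulus at most $N^\gamma$ outside a negligible event. Truncating them at that level makes $G$ Lipschitz with constant $O(N^{\gamma\deg\phi})$. For small $\gamma$, condition (B) follows from Lévy's inequality, which also holds on $SO(N)$ and $SU(N)$ [14].

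The same argument shows that, outside a negligible event,

$$\tau((A^*A+\lambda I)^{-1})\ge\frac1N\sum_i\frac1{(AA^*)_{ii}+\lambda}=\mathbb E\,\frac1{\|\nabla\phi(\|x\|\Gamma)\|^2+\lambda}+o(1), \tag{31}$$

where $A=G'(Vx)$ and $x\in\mathbb B\cap\mathbb K^N$.

Now take $\mathbb K=\mathbb R$ and $\phi=\eta+z_2(z_4-z_1)$, the nonlinearity of the Lorenz-96 model with forcing $\eta$. Then $M(q)=\eta^2+2q^2$. The variable $\|\nabla\phi(\Gamma)\|^2$ is exponentially distributed, so its reciprocal has infinite mean, and (31) gives (C).

Here $\ell_0\ge\sqrt N$, so the criteria based on (3) require $\eta\le1/(2\sqrt N)$. By Theorem 1, for every fixed $R\ge1/2$ and most $U$, the threshold for convergence within $D$ is

$$\eta=1/\sqrt8=.35355\ldots$$

For $\eta=.35$ the method converges, and the squared norms of $x_1,x_2,x_3$ and $x^*$ tend, as $N\to\infty$, to

$$q_1=.1225,\qquad q_2\approx.1813,\qquad q_3\approx.2066,\qquad q^*\approx.2146.$$

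For $\eta=.375$ we find $q_1\approx.1406$, $q_2\approx.2310$, $q_3\approx.4464$ and $M'(q_3)>1$. However large the fixed radius $R$ is, for most $U$ the method becomes undefined or leaves $D$ within four steps.

**References**

[1] I. K. Argyros, *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math. 169 (2004), 315–332.

[2] —, *A new approach for finding weaker conditions for the convergence of Newton's method*, Appl. Math. (Warsaw) 32 (2005), 465–475.

[3] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[4] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand, *State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees*, arXiv:2507.19611.

[5] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543.

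[6] Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, Comm. Math. Phys. 273 (2007), 561–599.

[7] —, —, *Nonlinear analogue of the May–Wigner instability transition*, Proc. Natl. Acad. Sci. USA 113 (2016), 6827–6832.

[8] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[9] U. Haagerup and F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal. 176 (2000), 331–367.

[10] B. Huang and M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[11] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[12] P. Lairez, *Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems*, J. Amer. Math. Soc. 33 (2020), 487–526.

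[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford Univ. Press, Oxford, 1995.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, Cambridge, 2019.
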